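# Identification and Estimation of the Average Treatment Effect with One Invalid Non-binary Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

The exclusion restriction is often the most doubtful assumption of an instrumental variable analysis. We show that a non-binary instrument can do without it. The instrument may act directly on a continuous outcome through an unknown increasing transformation, which varies freely with the instrument and covariates but is shared by the two treatment arms. We keep the homogeneity condition that Dong et al. (2025) use to identify counterfactual distributions with a valid instrument. Three instrument values with distinct treatment probabilities then identify both counterfactual distributions, the average treatment effect and the direct effect. Two values do not suffice. The result is global, needs no smoothness, tail, completeness or genericity condition, and extends to censored outcomes. With a continuous instrument, homogeneity can be replaced by polynomial heterogeneity of unknown degree, outside an explicit exceptional set of observed laws. For the homogeneous model and a bounded outcome, we characterize the tangent space and all influence functions, and construct a root-$n$ debiased estimator that is efficient when the instrument has three levels.

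## 1 Introduction

A genetic score for body mass index combines hundreds of variants, and it is hard to believe that none of them affects survival by another route. Dong et al. (2025) met this difficulty when they used such a score to study excess weight and lung cancer mortality. They removed the variants associated with smoking, warned that others could still act directly on the outcome, and left invalid instruments for future work.

Their analysis suggests a way forward. Under a homogeneity condition in the tradition of Wang and Tchetgen Tchetgen (2018), all Wald ratios formed from a valid non-binary instrument agree. The observed law is therefore overidentified, and Dong et al. use the surplus restrictions to gain efficiency. We ask whether the surplus can replace the exclusion restriction. Agreement of the usual Wald ratios cannot do so, because a direct effect proportional to the treatment probability shifts all of them equally. We show that agreement of the Wald ratios for the counterfactual distribution functions can.

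Earlier work on invalid instruments can be grouped by what replaces exclusion. One group uses many instruments, and assumes either that enough of them are valid (Kang et al., 2016; Guo et al., 2018) or that their direct effects are uncorrelated with their strengths (Bowden et al., 2015; Kolesár et al., 2015). A second group uses a single instrument and rules out interactions on a known scale. The closest result is that of Lewbel (2012) and Tchetgen Tchetgen et al. (2021). It needs only two instrument levels, but requires the direct effect and the treatment effect to combine additively, or multiplicatively in a variant. It also requires the treatment effect to be uncorrelated with the latent propensity for treatment. Z. Liu et al. (2023, 2025) assume that both confounding and the effect on the treated are stable across instrument levels. J. Liu et al. (2026) combine an additive direct effect with a multiplicative treatment model.

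A third group allows nonseparable direct effects but needs another source of variation. Changes-in-changes methods use a comparison group with a stable treatment rate (Athey and Imbens, 2006; de Chaisemartin and D'Haultfœuille, 2018). Bruneel-Zupanc and Beyhum (2024) use a second variable that is excluded. D'Haultfœuille et al. (2024) use a continuous treatment for which the instrument is locally irrelevant.

We take the monotone transformation model of Athey and Imbens (2006) as the model for the direct effect, and use no comparison group or excluded variable. Our main result, Theorem 1, states that three distinct treatment probabilities identify the transformations and the counterfactual distributions. Treatment effects may be heterogeneous, and individuals may select into treatment on their gains. To our knowledge, this is the first identification of the population average effect of a binary treatment from a single instrument whose direct effect is both nonparametric and nonseparable. Within this model, the exclusion restriction itself can be verified from the observed law.

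The problem has a geometric form. Each instrument level determines a plane curve that compares the ranks of treated and untreated outcomes, and the direct effect leaves this curve unchanged. Place each curve at a height equal to its treatment probability. Homogeneity says that the curves are joined by a family of straight lines, whose slopes are the counterfactual distribution functions. Identification amounts to uniqueness of this family. Classical results on doubly ruled surfaces do not apply, since we see only three cross-sections and they need not be smooth. We compare two candidate families by iterating monotone maps, a device used for valid instruments by Torgovitsky (2015) and D'Haultfœuille and Février (2015). The new step is a function that one of the maps can only lower and the other can only raise, which leads to a maximum principle.

For estimation, we extend the class of influence functions of Dong et al. (2025) by one linear constraint on the weights. With three levels, this constraint exhausts the overidentification and leaves a single, efficient influence function. We also compute the resulting loss of precision in an example; it is large when the instrument is weak.

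## 2 Preliminaries

### 2.1 Framework and Notation

The data are $n$ independent copies of $O=(Y,D,Z,X)$, with outcome $Y\in\mathbb R$, treatment $D\in\{0,1\}$, a categorical or continuous instrument $Z$, and covariates $X$. Let $Y(d)$ be the outcome when treatment is set to $d$ and the instrument keeps its actual value. We assume $Y=Y(D)$ and $\mathbb E|Y(d)|<\infty$. The targets are
$$
\delta(z,x)=\mathbb E[Y(1)-Y(0)\mid Z=z,X=x],\qquad \Delta=\mathbb E[\delta(Z,X)].
$$
Define the observable functions
$$
\pi(z,x)=\Pr(D=1\mid Z=z,X=x),\qquad G_d(y\mid z,x)=\Pr(Y\le y,D=d\mid Z=z,X=x).
$$
Bold symbols denote vectors with the treated component first, so $\mathbf G=(G_1,G_0)^\top$, and $\mathbf 1=(1,1)^\top$. All functions are jointly measurable, and statements about $(z,x)$ hold almost everywhere. We omit $x$ when it is fixed. The unmeasured confounder $U$ may have any dimension.

**Assumption 1 (Instrument relevance).** Given $X$, the law of $\pi(Z,X)$ is not concentrated on a set of two points.

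**Assumption 2 (Independence).** $Z\perp\!\!\!\perp U\mid X$.

**Assumption 3 (Monotone direct effect).** $Y(d)=T_{Z,X}\{V(d)\}$ for $d=0,1$, where $V(d)\in(0,1)$ and each $T_{z,x}$ is an increasing bijection from $(0,1)$ onto an open interval $I_{z,x}$, possibly unbounded.

**Assumption 4 (Latent ignorability).** $V(d)\perp\!\!\!\perp(Z,D)\mid(X,U)$.

**Assumption 5 (No unmeasured common effect modifier).** For all $z$, $v$ and $d$,
$$
\mathrm{Cov}\big[\Pr(D=1\mid Z=z,X,U)-\Pr(D=1\mid X,U),\ \Pr\{V(d)\le v\mid X,U\}\ \big|\ X\big]=0 .
$$

**Assumption 6 (Common support).** Both $G_1(\cdot\mid z,x)$ and $G_0(\cdot\mid z,x)$ are continuous and strictly increasing on $I_{z,x}$.

The exclusion restriction is the case in which $T_{z,x}$ does not depend on $z$. The range $(0,1)$ for $V(d)$ is only a normalization. Assumption 3 thus covers additive direct effects, effects on the outcome's scale, and accelerated failure times, without requiring us to know which applies. The dependence of $Y(d)$ on $Z$ need not be causal.

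Assumption 5 is Assumption $5''$ of Dong et al. (2025, Section S.5), applied to the distribution functions of $V(d)$. It is stronger than the condition on mean effects in their main text. It holds for arbitrary outcome distributions if $\Pr(D=1\mid Z,X,U)$ is the sum of a function of $(Z,X)$ and a function of $(X,U)$.

### 2.2 Rulings of the Observed Law

Fix $x$. A *ruling* is a triple $(T,\mathbf A,\mathbf B)$ in which each $T_z$ is an increasing bijection from $(0,1)$ onto $I_z$, $\mathbf B=(F_1,-F_0)^\top$ for two distribution functions $F_1,F_0$ on $(0,1)$, and
$$
\mathbf G\{T_z(v)\mid z\}=\mathbf A(v)+\pi(z)\mathbf B(v)\qquad\text{for all }v\in(0,1)\text{ and almost all }z. \tag{1}
$$
Composing $T$, $\mathbf A$ and $\mathbf B$ with one increasing bijection of $(0,1)$ gives another ruling, which we call a relabelling.

**Lemma 1.** *Under Assumptions 2–5, the observed law has a ruling with the true maps $T_z$ and with $F_d(v)=\Pr\{V(d)\le v\mid X=x\}$. Moreover, each $F_d(v)-G_d\{T_z(v)\mid z\}$ is nondecreasing in $v$. Conversely, every ruling with this last property arises from a model satisfying Assumptions 2–5.*

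For a valid instrument, (1) says that the Wald ratios for the distribution functions agree. In general, let
$$
\mathcal C_z=\{\mathbf G(y\mid z):y\in I_z\}.
$$
This is a rescaled receiver operating characteristic curve, and it depends on the outcome only through its rank within level $z$. By (1), each $v$ labels a straight line in $\mathbb R^3$ that meets every curve $\mathcal C_z\times\{\pi(z)\}$.

## 3 Identification of the Average Treatment Effect

### 3.1 Three Instrument Levels

Write $S_{z',z}=T_{z'}\circ T_z^{-1}$ for the direct effect, which carries an outcome at level $z$ to the corresponding outcome at level $z'$.

**Theorem 1.** *Suppose that Assumptions 1–6 hold.*

*(1) For almost every $x$, the observed law has exactly one ruling, up to relabelling. In particular, the direct effects $S_{z',z}$ are identified.*

*(2) The counterfactual distributions are identified by*
$$
\Pr\{Y(d)\le y\mid Z=z,X=x\}=F_d\{T_z^{-1}(y)\}.
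$$
*For every bounded $\gamma$ that makes the denominator nonzero,*
$$
\delta(z,x)=\frac{\mathrm{Cov}\{\gamma(Z,X),S_{z,Z}(Y)\mid X=x\}}{\mathrm{Cov}\{\gamma(Z,X),D\mid X=x\}}. \tag{2}
$$
*Hence $\Delta$ is identified.*

*(3) Suppose that $Z$ is categorical and only $\min(Y,y^*)$ is recorded. Let $z,z',z''$ have distinct treatment probabilities. Then $S_{z',z}(y)$, $S_{z'',z}(y)$ and $\Pr\{Y(d)\le y\mid Z=z,X=x\}$ remain identified at every $y\in I_z$ for which $y$, $S_{z',z}(y)$ and $S_{z'',z}(y)$ all lie below $y^*$.*

Formula (2) is the generalized Wald estimand of Dong et al. (2025), applied after all outcomes have been moved to a common instrument level. The content of the theorem is that the data determine how to move them.

To see where the information comes from, take three levels with $\pi_1<\pi_2<\pi_3$ and put $S_j=S_{j,2}$. Eliminating $\mathbf A$ and $\mathbf B$ from (1) gives
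$$
(\pi_3-\pi_2)\,\mathbf G\{S_1(y)\mid1\}+(\pi_2-\pi_1)\,\mathbf G\{S_3(y)\mid3\}=(\pi_3-\pi_1)\,\mathbf G(y\mid2). \tag{3}
$$
For each $y$, these are two nonlinear equations in the two unknowns $S_1(y)$ and $S_3(y)$. Counting equations does not exclude other solutions. The proof excludes them using a sign pattern: after the direct effect is removed, raising $\pi$ adds mass to every part of the treated distribution and removes mass from every part of the untreated one.

**Corollary 1.** *Under Assumptions 1–6, the exclusion restriction holds at $x$ if and only if $\mathbf G(y\mid z)$ is affine in $\pi(z)$ for every $y$, with a treated slope that is nondecreasing in $y$ and an untreated slope that is nonincreasing in $y$.*

Thus the distributional overidentifying restrictions, which are ordinarily only necessary for exclusion, are also sufficient in this model.

**Remark 1.** One effect measure has a closed form. Let $\theta(x)=\int F_0\,dF_1$. This is the probability that one individual's treated outcome exceeds the untreated outcome of an independent individual with the same $(Z,X)$. By (1), the observable quantity $m(z,x)=\int G_0(y\mid z,x)\,G_1(dy\mid z,x)$ is a quadratic in $\pi(z,x)$ with leading coefficient $-\theta(x)$. Therefore
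$$
\theta(X)=\frac{\mathbb E[\gamma\, m\mid X]}{\mathbb E[\gamma\,\pi(1-\pi)\mid X]}
$$
whenever $\mathbb E[\gamma\mid X]=\mathbb E[\gamma\pi\mid X]=0$ and the denominator is nonzero. Weights satisfying these two equations are those that generate the orthocomplement of the tangent space in Dong et al. (2025).

**Remark 2.** The uniqueness proof uses Assumption 5 only through (1). Suppose instead that
$$
\Pr(D=1\mid Z,X,U)=\alpha(X,U)+\lambda(X,U)\,\xi(Z,X),\qquad \lambda\ge0,\quad \mathbb E[\lambda\mid X]=1 .
$$
Then (1) holds with $F_d(v)=\mathbb E[\lambda\,\mathbb I\{V(d)\le v\}\mid X]$, so the $\lambda$-weighted counterfactual distributions are identified. When $\alpha=0$, these are the distributions among the treated. When $\xi=Z\in\{0,1,2\}$, the model describes one genetic variant whose alleles add to the treatment probability by an amount that may depend on $U$.

### 3.2 Limits of the Result

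The number of levels, the shared transformation and homogeneity are each needed in Theorem 1.

**Proposition 1.** *Let there be no covariates, let $\pi(Z)$ be nonconstant and bounded away from $0$ and $1$, and let $Y$ be uniform on $(0,1)$ and independent of $(D,Z)$. This observed law is compatible with every $\Delta$ in a neighbourhood of zero in each of the following models:*

*(a) $Z$ is binary and Assumptions 2–6 hold;*

*(b) $Z$ is arbitrary and Assumptions 2–6 hold, except that $T$ may depend on $d$;*

*(c) $Z$ is arbitrary, Assumptions 2–4 and 6 hold, and $\Pr\{V(1)\le v\mid U\}-\Pr\{V(0)\le v\mid U\}$ does not depend on $U$.*

Part (c) shows that homogeneity of the treatment effect cannot substitute for Assumption 5.

### 3.3 Continuous Instruments without Homogeneity

With a continuous instrument, Assumption 5 can be replaced by a marginal treatment effect model (Heckman and Vytlacil, 2005; Brinch et al., 2017), at the cost of an exceptional set of observed laws.

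**Assumption 5\* (Polynomial heterogeneity).** Given $X$, $U$ is uniform on $(0,1)$, and $D=\mathbb I\{U\le\pi(Z,X)\}$. For each $x$ there is a finite $k$ such that every function $u\mapsto\Pr\{V(d)\le v\mid X=x,U=u\}$ is a polynomial of degree less than $k$.

Call a nondegenerate arc of a plane curve *algebraic* if a nonzero polynomial in two variables vanishes on it.

**Theorem 2.** *Suppose that Assumptions 2–4, 5\* and 6 hold. Given $X=x$, suppose that the support of $\pi(Z,x)$ contains an interval and that, with positive probability, $\mathcal C_Z$ has no algebraic arc. Then the direct effects and both counterfactual distributions are identified at $x$, without knowledge of $k$.*

The condition on $\mathcal C_z$ concerns the observed law alone. It holds, for example, at a level where the treated and untreated outcomes are exponential with an irrational ratio of rates. Some such condition is necessary, since the example proving Proposition 1(c) satisfies Assumption 5\* with $k=2$. The proof uses the polynomial interpolation method of incidence geometry (Guth and Katz, 2015).

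## 4 Estimation

We return to Assumptions 1–6 and consider a bounded outcome. A prime denotes differentiation in $v$. Put
$$
\mathbf a=\mathbf A',\qquad \mathbf b=\mathbf B'=(f_1,-f_0)^\top,\qquad \mathbf q=\mathbf a+\pi\mathbf b,\qquad \beta=f_1-f_0 .
$$
Here $q_d$ is the joint density of $\{V(D)=v,\ D=d\}$ given $(Z,X)$, and $\delta=\int_0^1T\beta\,dv$. Let $\mathcal M$ be the set of observed laws with a ruling that satisfies the following conditions, for a fixed integer $s\ge2$ and some $c>0$.

- **C1.** $I_{z,x}=(0,1)$; the first $s$ derivatives of $T$, $\mathbf A$ and $\mathbf B$ in $v$ are continuous and bounded by $1/c$; $T'\ge c$; and $c\le q_d\le f_d-c$.
- **C2.** The matrix $\Sigma(X)=(\mathbb E[\pi^{i+j}\mid X])_{i,j=0,1,2}$ has all eigenvalues at least $c$.

Condition C2 is a quantitative form of Assumption 1. By Lemma 1, every law in $\mathcal M$ comes from a causal model.

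### 4.1 Semiparametric Efficiency Theory

Define the residual
$$
\boldsymbol{\mathcal E}(v)=\mathbb I\{Y\le T_{Z,X}(v)\}\begin{pmatrix}D\\1-D\end{pmatrix}-\mathbf A(v,X)-D\,\mathbf B(v,X),
$$
which has mean zero given $(Z,X)$. A bounded function $\boldsymbol\gamma(v,Z,X)\in\mathbb R^2$ is an *admissible weight* if, for every $v$,
$$
\mathbb E[\boldsymbol\gamma\mid X]=\mathbf 0,\qquad
\mathbb E[\pi\boldsymbol\gamma\mid X]=-\mathbb E[T'\mid X]\,\mathbf 1,\qquad
\boldsymbol\gamma^\top\mathbf q=-T'\beta. \tag{4}
$$
The first two equations centre and normalize the weight, as for a valid instrument. The third removes the first-order effect of estimating $T$.

For $\mathbf u=(u_1,u_0)^\top$, write $\mathbf u^\perp=(u_0,-u_1)^\top$. Let
$$
\kappa=\mathbf b^\top\mathbf a^\perp=f_1q_0+f_0q_1 .
$$
This function does not depend on $z$ and is bounded away from zero.

A *regular path* is a path $P_t$ in $\mathcal M$ that is differentiable in quadratic mean and along which $T$, $\mathbf A$ and $\mathbf b$ change by $O(t)$ in supremum norm. The tangent space $\Lambda$ is the closed linear span of the scores of such paths.

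**Theorem 3.** *Let $P\in\mathcal M$.*

*(1) The admissible weights are exactly $\boldsymbol\gamma=(T'\beta\,\mathbf b^\perp+\rho\,\mathbf q^\perp)/\kappa$, where $\rho(v,Z,X)$ is bounded and*
$$
\mathbb E\big[\rho\,(1,\pi,\pi^2)^\top\mid X\big]=\mathbf r:=\Big(0,\ -\beta\,\mathbb E[T'\mid X],\ \mathbb E[T'\,\mathbf 1^\top(\mathbf a-\pi\mathbf b)\mid X]\Big)^\top. \tag{5}
$$
*One solution is $\rho=(1,\pi,\pi^2)\,\Sigma^{-1}\mathbf r$.*

*(2) Every admissible weight gives an influence function of $\Delta$,*
$$
\Psi_{\boldsymbol\gamma}=\int_0^1\boldsymbol\gamma^\top\boldsymbol{\mathcal E}\,dv+\delta(Z,X)-\Delta .
$$

*(3) The orthocomplement $\Lambda^\perp$ is the closure of*
$$
\mathcal N=\Big\{\int_0^1\frac{\rho}{\kappa}\,(\mathbf q^\perp)^\top\boldsymbol{\mathcal E}\,dv:\ \rho\text{ bounded},\ \mathbb E[\rho\,\pi^j\mid X]=0\text{ for }j=0,1,2\Big\}.
$$
*Hence the $\Psi_{\boldsymbol\gamma}$ are dense among all influence functions, and the efficiency bound is $\inf_{\boldsymbol\gamma}\mathbb E[\Psi_{\boldsymbol\gamma}^2]$. If $Z$ has three levels, then $\Lambda^\perp=\{0\}$, the admissible weight is unique, and $\Psi_{\boldsymbol\gamma}$ is efficient.*

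With three levels, the model is therefore locally just identified in the sense of Chen and Santos (2018).

**Remark 3.** Consider the law in Proposition 1, with three equally likely levels and $\pi\in\{\frac12-h,\frac12,\frac12+h\}$. Then $\rho$ takes the values $(1,-2,1)\cdot3/(2h^2)$, and
$$
\Psi_{\boldsymbol\gamma}=\rho(Z)\{D-\pi(Z)\}(\tfrac12-Y),
$$
which has the product form of the moment in Lewbel (2012). Its variance is $\mathrm{Var}(Y)(9-12h^2)/(8h^4)$. The bound of Dong et al. (2025) for a valid instrument is $\mathrm{Var}(Y)\cdot3/(2h^2)$. Giving up exclusion multiplies the variance by $3/(4h^2)-1$, which is $11$ at $h=0.25$ and $74$ at $h=0.1$.

### 4.2 Stable Recovery of the Direct Effect

The nuisance functions solve the nonlinear system (3), so we need to know that solving it does not amplify estimation error. Let $Z\in\{1,2,3\}$ and relabel so that $T_2$ is the identity, which changes only the constant $c$. Since
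$$
\det\Sigma=\prod_j\Pr(Z=j\mid X)\prod_{j<k}(\pi_j-\pi_k)^2,
$$
Condition C2 bounds the level probabilities and the gaps $|\pi_j-\pi_k|$ away from zero.

Let $\mathcal R$ be the set of quadruples $(\pi,T,\mathbf A,\mathbf B)$ that form a ruling of some three-level law without covariates, have $T_2$ equal to the identity, satisfy C1, and have all gaps at least $c$. We take $c$ small enough that $\mathcal R$ contains the truth for almost every $x$.

**Lemma 2.** *There is a constant $C$, depending only on $c$, such that any two elements of $\mathcal R$ satisfy*
$$
\max_j\big(|\tilde\pi_j-\pi_j|+\|\tilde T_j-T_j\|_\infty\big)+\|\tilde{\mathbf A}-\mathbf A\|_\infty+\|\tilde{\mathbf B}-\mathbf B\|_\infty
\le C\max_j\|\tilde{\mathbf G}(\cdot\mid j)-\mathbf G(\cdot\mid j)\|_\infty .
$$

Given any estimator $\hat{\mathbf G}$, define the *projected estimator* at $x$ as an element of $\mathcal R$ whose distribution functions minimize the supremum distance to $\hat{\mathbf G}(\cdot\mid\cdot,x)$, up to a tolerance of $1/n$. Taking the first such element of a countable dense subset makes the choice measurable.

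### 4.3 A Debiased Estimator

For $\eta=(T,\mathbf A,\mathbf B,\boldsymbol\gamma)$, put $\psi(O;\eta)=\int_0^1(\boldsymbol\gamma^\top\boldsymbol{\mathcal E}+T\beta)\,dv$. We use cross-fitting (Chernozhukov et al., 2018).

**Algorithm 1.**

1. Split the sample into a fixed number of folds of comparable size.
2. For each fold, estimate $\eta$ from the other folds, and compute $\hat\psi_i=\psi(O_i;\hat\eta)$ for the observations in the fold.
3. Return $\hat\Delta=n^{-1}\sum_i\hat\psi_i$ and $\hat{\mathcal V}=n^{-1}\sum_i(\hat\psi_i-\hat\Delta)^2$.

Fix an admissible weight $\boldsymbol\gamma$. Let $r_T,r_A,r_B,r_b,r_\gamma$ be the errors of the estimators of $T,\mathbf A,\mathbf B,\mathbf b,\boldsymbol\gamma$ in $L^2(dv\otimes P_{Z,X})$. We require the following in each fold.

- **D1 (Boundedness).** $\hat T$ takes values in $[0,1]$. The functions $\hat{\mathbf A}(v,x)$, $\hat{\mathbf b}(v,x)$ and $\hat{\boldsymbol\gamma}(v,z,x)$ are bounded by a constant. Also $\hat{\mathbf B}(v,x)=\int_0^v\hat{\mathbf b}$, with $\hat{\mathbf B}(1,x)=(1,-1)^\top$.
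- **D2 (Consistency).** $r_T+r_A+r_b+r_\gamma=o_p(1)$.
- **D3 (Rates).** $r_\gamma(r_T+r_A+r_B)+r_T(r_T+r_b)=o_p(n^{-1/2})$.

**Theorem 4.** *Let $P\in\mathcal M$.*

*(1) Under D1–D3,*
$$
\sqrt n(\hat\Delta-\Delta)=n^{-1/2}\sum_{i=1}^n\Psi_{\boldsymbol\gamma}(O_i)+o_p(1)\ \to_d\ N(0,\mathbb E[\Psi_{\boldsymbol\gamma}^2]),
$$
*and $\hat{\mathcal V}\to_p\mathbb E[\Psi_{\boldsymbol\gamma}^2]$.*

*(2) Let $Z$ have three levels. Use the projected estimator, and obtain $\hat{\boldsymbol\gamma}$ by substitution in Theorem 3(1), with estimates of $\Pr(Z=j\mid X)$ that are bounded away from zero. Let $r_Z$ be the $L^2(P_X)$ error of these estimates, and let $r_G$ be the $L^2(P_X)$ norm of $\max_j\sup_y|\hat{\mathbf G}-\mathbf G|$. If*
$$
r_Z=o_p(1),\qquad r_G\big(r_G^{1-1/s}+r_Z\big)=o_p(n^{-1/2}),
$$
*then D1–D3 hold and $\hat\Delta$ is efficient.*

When $X$ takes finitely many values, empirical distribution functions and frequencies meet the conditions of part (2).

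## 5 Discussion

The restrictions that make a non-binary instrument overidentifying are strong enough to determine an arbitrary monotone direct effect. Three levels suffice, and two do not. An analyst with such an instrument can use the extra variation either for precision or for protection against pleiotropy. Reading $Z$ as calendar period, Theorem 1 also gives a changes-in-changes design with three periods of different treatment rates and no comparison group.

The protection has limits. Identification comes from second differences in the treatment probability, so weak instruments give imprecise estimates and place heavy reliance on Assumption 5. A binary outcome, such as the two-year mortality indicator of Dong et al. (2025), is not covered unless the underlying event time is recorded. The estimation theory assumes a bounded outcome with densities bounded away from zero, and we verified its rate conditions for a specific nuisance estimator only with three levels. We give no estimator for the model of Theorem 2, and we have not studied finite-sample performance.

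---

# Supplementary Material

## S.1 Proofs of the Identification Results

### S.1.1 Proof of Lemma 1

Fix $x$. Write $\pi(z,U)=\Pr(D=1\mid z,U)$, $\bar\pi(U)=\Pr(D=1\mid U)$, $\bar\pi=\Pr(D=1)$ and $F_d(v\mid U)=\Pr\{V(d)\le v\mid U\}$. Assumptions 2–4 and then Assumption 5 give
$$
\begin{aligned}
G_1\{T_z(v)\mid z\}&=\mathbb E[\pi(z,U)F_1(v\mid U)]\\
&=\mathbb E[\bar\pi(U)F_1(v\mid U)]+\{\pi(z)-\bar\pi\}F_1(v),\\
G_0\{T_z(v)\mid z\}&=\mathbb E[\{1-\bar\pi(U)\}F_0(v\mid U)]-\{\pi(z)-\bar\pi\}F_0(v).
\end{aligned}
$$
This is (1). The difference $F_d(v)-G_d\{T_z(v)\mid z\}$ equals $\Pr\{V(d)\le v,D\ne d\mid z\}$, which is nondecreasing.

Conversely, the stated property allows us to write $dA_1=e_1\,dF_1$ and $dA_0=(1-e_0)\,dF_0$, with $0\le\pi(z)+e_d\le1$. Thus $e_d$ takes values in $[u_-,u_+]$, where $u_-=-\operatorname{ess\,inf}\pi$ and $u_+=1-\operatorname{ess\,sup}\pi$. Letting $v\to1$ in (1) gives $\int e_d\,dF_d=0$.

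For each $d$, draw $V(d)\sim F_d$ and then $U\in\{u_-,u_+\}$ with conditional mean $e_d\{V(d)\}$. In both constructions $U$ has mean zero, and hence the same law. Join them by making $V(0)$ and $V(1)$ independent given $U$. Draw $Z$ independently, and then $D\sim\mathrm{Bernoulli}\{\pi(Z)+U\}$. With $Y(d)=T_Z\{V(d)\}$, this model satisfies Assumptions 2–5 and reproduces (1). ∎

### S.1.2 Proof of Theorem 1

The main step is the following lemma.

**Lemma S.1.** *Let $\pi_1<\pi_2<\pi_3$ and $y^*\in(-\infty,\infty]$. Consider two three-level laws with these treatment probabilities, each satisfying Assumption 6, whose functions $\mathbf G(\cdot\mid j)$ agree on $(-\infty,y^*)$. Take a ruling of each. Put $S_j=T_j\circ T_2^{-1}$ and $\mathbf L=\mathbf B\circ T_2^{-1}$ for the first, and use tildes for the second. Then $S_j(y)=\tilde S_j(y)$ and $\mathbf L(y)=\tilde{\mathbf L}(y)$ at every $y\in I_2$ with $\max_jS_j(y)<y^*$.*

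*Proof.* Assume that such a $y$ exists. Since $I_j=\{y:0<\mathbf 1^\top\mathbf G(y\mid j)<1\}$, the intervals $I_j$ and $\tilde I_j$ coincide below $y^*$ and share their left endpoint. Let $J$ be the set of $y\in I_2\cap\tilde I_2$ at which all $S_j(y)$ and $\tilde S_j(y)$ are below $y^*$. It is an open interval with the same left endpoint as $I_2$.

*Step 1: all discrepancies have the same sign.* Put $\mathbf M=\mathbf G(\cdot\mid2)$, $h_1=\pi_2-\pi_1$ and $h_3=\pi_3-\pi_2$. On $J$, equation (1) gives
$$
\mathbf G\{S_1(y)\mid1\}=\mathbf M(y)-h_1\mathbf L(y),\qquad
\mathbf G\{S_3(y)\mid3\}=\mathbf M(y)+h_3\mathbf L(y), \tag{S.1}
$$
and the same equations hold for $\tilde S_j$ and $\tilde{\mathbf L}$. Hence $\mathbf w=\mathbf L-\tilde{\mathbf L}$ is continuous, and
$$
h_1\mathbf w=\mathbf G(\tilde S_1\mid1)-\mathbf G(S_1\mid1),\qquad
h_3\mathbf w=\mathbf G(S_3\mid3)-\mathbf G(\tilde S_3\mid3).
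$$
By Assumption 6, the four functions $w_1$, $w_0$, $\tilde S_1-S_1$ and $S_3-\tilde S_3$ have the same sign at each point of $J$.

Suppose they are not identically zero. Exchanging the two rulings if necessary, let $(l,r)$ be a connected component of the set on which they are positive. As $y\downarrow l$,
$$
\mathbf w(y)\to\mathbf 0,\quad\text{and }S_j(y),\ \tilde S_j(y)\text{ have the same limit in }[-\infty,\infty). \tag{S.2}
$$
If $l\in J$, this follows from continuity. Otherwise $l$ is the left endpoint of $I_2$. In that case $\mathbf L$ and $\tilde{\mathbf L}$ tend to zero, and $S_j$ and $\tilde S_j$ tend to the left endpoint of $I_j$.

*Step 2: two maps towards $l$.* By (S.2), each $y\in(l,r)$ determines unique points $\sigma(y)$ and $\tau(y)$ in $(l,y)$ such that
$$
\tilde S_1\{\sigma(y)\}=S_1(y),\qquad S_3\{\tau(y)\}=\tilde S_3(y).
$$
Both maps are continuous and increasing. They have no fixed point in $(l,r)$, so their iterates decrease to $l$. Substitution in (S.1) gives
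$$
\mathbf M(y)-\mathbf M\{\sigma(y)\}=h_1\big[\mathbf L(y)-\tilde{\mathbf L}\{\sigma(y)\}\big], \tag{S.3}
$$
$$
\mathbf M(y)-\mathbf M\{\tau(y)\}=h_3\big[\mathbf L\{\tau(y)\}-\tilde{\mathbf L}(y)\big]. \tag{S.4}
$$

*Step 3: opposite inequalities in the two arms.* The functions $L_1,\tilde L_1$ are nondecreasing, and $L_0,\tilde L_0$ are nonincreasing. For $t\in[\sigma(y),y]$, equation (S.3) therefore implies
$$
h_1w_1(t)\le M_1(y)-M_1\{\sigma(y)\},\qquad h_1w_0(t)\ge M_0(y)-M_0\{\sigma(y)\}.
$$
For $t\in[\tau(y),y]$, equation (S.4) implies
$$
h_3w_1(t)\ge M_1(y)-M_1\{\tau(y)\},\qquad h_3w_0(t)\le M_0(y)-M_0\{\tau(y)\}.
$$
All these quantities are positive. Taking reciprocals and integrating,
$$
\int_{\sigma(y)}^y\frac{dM_1}{w_1}\ge h_1\ge\int_{\sigma(y)}^y\frac{dM_0}{w_0},\qquad
\int_{\tau(y)}^y\frac{dM_1}{w_1}\le h_3\le\int_{\tau(y)}^y\frac{dM_0}{w_0}.
$$
Fix $y_0\in(l,r)$ and define the continuous function
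$$
\Phi(y)=\int_{y_0}^y\Big(\frac{dM_1}{w_1}-\frac{dM_0}{w_0}\Big),\qquad y\in(l,r).
$$
We have shown that
$$
\Phi\{\sigma(y)\}\le\Phi(y)\le\Phi\{\tau(y)\}. \tag{S.5}
$$
Equality on the right forces $\int_{\tau(y)}^ydM_1/w_1=h_3$. Since $M_1$ is strictly increasing and $w_1$ is continuous, $w_1$ then equals its lower bound throughout $[\tau(y),y]$. In particular, it is constant there.

*Step 4: a maximum principle.* Every point of $(l,y_0]$ is the image of a point of $[\sigma(y_0),y_0]$ under some iterate of $\sigma$. By the left inequality in (S.5), $\Phi$ attains its supremum over $(l,y_0]$ at some $\bar y$ in this compact interval.

By the right inequality, $\tau(\bar y),\tau^2(\bar y),\ldots$ are also maximizers. Equality thus holds at every step, and $w_1$ is constant on each interval $[\tau^{i+1}(\bar y),\tau^i(\bar y)]$. These intervals cover $(l,\bar y]$, so $w_1\equiv w_1(\bar y)>0$ there. This contradicts (S.2).

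The two rulings therefore agree on $J$. Finally, suppose that the right endpoint of $J$ were a point $y\in I_2$ with $\max_jS_j(y)<y^*$. Then $y\in\tilde I_2$, and continuity would give $\tilde S_j(y)=S_j(y)<y^*$. This would place $y$ in the open interval $J$, which is impossible. So $J$ contains every point named in the lemma. ∎

*Proof of Theorem 1.* Lemma 1 gives existence of a ruling. Any two rulings satisfy (1) on a common set of instrument values of probability one. By Assumption 1, two values in this set with different treatment probabilities belong to a triple with three different probabilities. Lemma S.1 with $y^*=\infty$ shows that the two rulings give the same $S_{z',z}$ and the same $\mathbf B\circ T_z^{-1}$. Two values with equal probabilities can be connected through a third. Hence $\tilde T_z^{-1}\circ T_z$ does not depend on $z$, and it is the required relabelling. This proves part (1). Part (3) is Lemma S.1 with finite $y^*$.

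Assumptions 2 and 4 give $V(d)\perp\!\!\!\perp Z\mid X$, which yields the first formula in part (2). Next, $S_{z,Z}(Y)=T_z\{V(D)\}$. Given $Z=z'$, the variable $V(D)$ has distribution function $\mathbf 1^\top\mathbf A+\pi(z')(F_1-F_0)$, and its law is at most $dF_1+dF_0$. Thus $\mathbb E[S_{z,Z}(Y)\mid Z=z']$ is finite and affine in $\pi(z')$, with slope $\int T_z\,d(F_1-F_0)=\delta(z,x)$. Formula (2) follows. ∎

### S.1.3 Proof of Corollary 1

Necessity follows from Lemma 1. For sufficiency, let $\pi(z)\le\pi(z')$. The conditions on the slopes give $dG_1(\cdot\mid z)\le dG_1(\cdot\mid z')$ and $dG_0(\cdot\mid z')\le dG_0(\cdot\mid z)$. By Assumption 6, $I_z=I_{z'}$. Any one increasing bijection from $(0,1)$ onto this common interval then defines a ruling. By Theorem 1(1), the true $T_z$ does not depend on $z$. ∎

### S.1.4 Proof of Proposition 1

In each construction, $t$ ranges over a small neighbourhood of zero. In (a) and (c) we use $\delta(z)=\int_0^1T_z'(F_0-F_1)\,dv$.

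(a) For $z\in\{0,1\}$, let $T_z(v)=v-tzv(1-v)$. The observed law has $\mathbf G\{T_z(v)\mid z\}=T_z(v)(\pi_z,1-\pi_z)^\top$. Hence (1) holds with
$$
F_1=\frac{\pi_1T_1-\pi_0T_0}{\pi_1-\pi_0},\qquad F_0=\frac{(1-\pi_0)T_0-(1-\pi_1)T_1}{\pi_1-\pi_0}.
$$
Both densities are close to one, so the converse in Lemma 1 applies. Since $F_0-F_1=tv(1-v)/(\pi_1-\pi_0)$, we obtain $\Delta=t/\{6(\pi_1-\pi_0)\}$.

(b) Choose $\varepsilon>0$ with $\varepsilon\le\pi\le1-\varepsilon$. Let $U=\pm\varepsilon$ with equal probabilities, and let $\Pr(D=1\mid Z,U)=\pi(Z)+U$. Let $Y(0)=V(0)$ be uniform and independent of $U$, and let $V(1)$ have density $1+tU(2v-1)$ given $U$. The distribution function of $V(1)$ given $D=1$ and $Z=z$ is $v-t\varepsilon^2v(1-v)/\pi(z)$. Use this as the transformation in the treated arm. The observed law is the required one, and $\Delta=-t\varepsilon^2\,\mathbb E[1/\pi(Z)]/6$.

(c) Let $U$ be uniform, let $D=\mathbb I\{U\le\pi(Z)\}$, and let $V(d)$ have density $1+t(2U-1+d)(2v-1)$ given $U$. The difference between the two densities does not depend on $U$. Integration shows that, in both arms, $V(D)$ has density $1+t\pi(z)(2v-1)$ given $D$ and $Z=z$. Take $T_z$ to be the corresponding distribution function. The observed law is the required one, $F_0-F_1=tv(1-v)$, and $\Delta=t/6$. ∎

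### S.1.5 Proof of Theorem 2

Fix $x$ and define
$$
\Gamma_1(v,p)=\int_0^p\Pr\{V(1)\le v\mid U=u\}\,du,\qquad
\Gamma_0(v,p)=\int_p^1\Pr\{V(0)\le v\mid U=u\}\,du .
$$
These are polynomials in $p$, and $\mathbf G\{T_z(v)\mid z\}=\boldsymbol\Gamma\{v,\pi(z)\}$. By Assumption 6 and Lagrange interpolation, their coefficients are continuous in $v$. An increment of $\Gamma_d$ in $v$ is the integral of a nonnegative polynomial that is not identically zero, so it is positive for every $p\in(0,1)$. Hence $H(\cdot,p)=\mathbf 1^\top\boldsymbol\Gamma(\cdot,p)$ is an increasing bijection of $(0,1)$.

Take a second model with the same observed law, marked by tildes. Let $k\ge1$ bound the degrees of both $\boldsymbol\Gamma$ and $\tilde{\boldsymbol\Gamma}$. Define $\sigma(v,p)$ by $\tilde H\{\sigma(v,p),p\}=H(v,p)$. It is continuous, and strictly increasing in $v$. Let $\mathcal J\subset(0,1)$ be an open interval in the support of $\pi(Z)$. The two models have the same curves $\mathcal C_z$, so
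$$
\tilde{\boldsymbol\Gamma}\{\sigma(v,p),p\}=\boldsymbol\Gamma(v,p) \tag{S.6}
$$
for a dense set of $p\in\mathcal J$. By continuity, (S.6) holds throughout $\mathcal J$.

Suppose that $\sigma(v_0,p')<\sigma(v_0,p'')$ for some $v_0$ and some $p',p''\in\mathcal J$. Then there are open intervals $W$ and $\tilde W$ such that $\sigma(v,p')<\tilde v<\sigma(v,p'')$ for all $v\in W$ and $\tilde v\in\tilde W$. Choose $m$ with $\binom{m+3}{3}>(km+1)^2$, and choose distinct $v_1,\ldots,v_{km+1}\in W$.

For a polynomial $R$ of degree at most $m$ in three variables, each identity $R\{\boldsymbol\Gamma(v_i,p),p\}\equiv0$ imposes at most $km+1$ linear conditions on its coefficients. Some nonzero $R$ therefore satisfies all these identities.

Fix $\tilde v\in\tilde W$. The intermediate value theorem gives $p_i\in\mathcal J$ with $\sigma(v_i,p_i)=\tilde v$. The $p_i$ are distinct, because $\sigma(\cdot,p)$ is injective. By (S.6), the polynomial $p\mapsto R\{\tilde{\boldsymbol\Gamma}(\tilde v,p),p\}$ has $km+1$ roots, while its degree is at most $km$. Thus
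$$
R\{\tilde{\boldsymbol\Gamma}(\tilde v,p),p\}=0\qquad\text{for all }\tilde v\in\tilde W\text{ and all }p.
$$
Take a nonzero $R$ of least degree with this property. No $R(\cdot,\cdot,p_0)$ vanishes identically, since otherwise we could divide $R$ by $p-p_0$. Almost every $\mathcal C_z$ then has an algebraic arc, contrary to the hypothesis.

Therefore $\sigma(v,p)=\sigma(v)$ on $\mathcal J$, and (S.6) is an identity between polynomials in $p$. At $p=\pi(z)$ it gives $\tilde T_z\circ\sigma=T_z$. At $p=1$ and $p=0$ it gives $\tilde F_d\circ\sigma=F_d$, where $F_d$ is the distribution function of $V(d)$. Both models thus have the same $S_{z',z}$ and the same $F_d\circ T_z^{-1}$. ∎

## S.2 Proofs of the Estimation Results

### S.2.1 A Remainder Bound

**Lemma S.2.** *Let $P\in\mathcal M$, let $\boldsymbol\gamma$ be admissible, and let $\hat\eta$ consist of fixed functions satisfying D1. Then*
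$$
|\mathbb E\psi(O;\hat\eta)-\Delta|\lesssim r_\gamma(r_T+r_A+r_B)+r_T(r_T+r_b),
$$
$$
\mathbb E\{\psi(O;\hat\eta)-\psi(O;\eta)\}^2\lesssim r_T+r_A^2+r_b^2+r_\gamma^2 .
$$

*Proof.* By C1, $\mathbf G$ has a bounded second derivative in $y$, and its first derivative at $T(v)$ is $\mathbf q/T'$. Hence
$$
\mathbf e:=\mathbb E[\hat{\boldsymbol{\mathcal E}}(v)\mid Z,X]
=\frac{\mathbf q}{T'}(\hat T-T)-(\hat{\mathbf A}-\mathbf A)-\pi(\hat{\mathbf B}-\mathbf B)+O\{(\hat T-T)^2\}.
$$
Apply the three equations in (4), and then integrate by parts, noting that $\hat{\mathbf B}-\mathbf B$ vanishes at $0$ and $1$:
$$
\begin{aligned}
\mathbb E\int\boldsymbol\gamma^\top\mathbf e\,dv
&=\mathbb E\int\{-\beta(\hat T-T)+T'\,\mathbf 1^\top(\hat{\mathbf B}-\mathbf B)\}\,dv+O(r_T^2)\\
&=-\mathbb E\int\{\beta(\hat T-T)+T(\hat\beta-\beta)\}\,dv+O(r_T^2).
\end{aligned}
$$
This cancels the linear terms in $\mathbb E\int(\hat T\hat\beta-T\beta)\,dv$, leaving
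$$
\mathbb E\psi(O;\hat\eta)-\Delta
=\mathbb E\int\{(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)^\top\mathbf e+(\hat T-T)(\hat\beta-\beta)\}\,dv+O(r_T^2).
$$
The Cauchy–Schwarz inequality gives the first bound. The second follows from boundedness, $r_B\le r_b$, and
$$
\mathbb E\int|\mathbb I(Y\le\hat T)-\mathbb I(Y\le T)|\,dv\lesssim r_T,
$$
which holds because $Y$ has a bounded conditional density. ∎

### S.2.2 Proof of Theorem 3

*Part (1).* We have
$$
\mathbf b^\top\mathbf q^\perp=\kappa,\qquad \mathbf a^\top\mathbf q^\perp=-\pi\kappa,\qquad \mathbf q^\top\mathbf b^\perp=\mathbf a^\top\mathbf b^\perp=-\kappa. \tag{S.7}
$$
The solutions of the third equation in (4) are therefore $\boldsymbol\gamma=(T'\beta\,\mathbf b^\perp+\rho\,\mathbf q^\perp)/\kappa$. They satisfy $\mathbf b^\top\boldsymbol\gamma=\rho$ and $\mathbf a^\top\boldsymbol\gamma=-T'\beta-\pi\rho$. The vectors $\mathbf a,\mathbf b$ form a basis that does not depend on $Z$. Taking their inner products with the first two equations in (4) gives four scalar equations. Two coincide, and the remaining three are (5). The proposed solution is bounded by C1 and C2.

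*Part (2).* Let $P_t$ be a regular path with score $\mathcal S$, and let $\psi_t=\psi(O;T_t,\mathbf A_t,\mathbf B_t,\boldsymbol\gamma)$. The residual is conditionally centred under $P_t$, so $\int\psi_t\,dP_t=\Delta(P_t)$. Lemma S.2 gives $\int\psi_t\,dP=\Delta+O(t^2)$ and $\psi_t\to\psi_0$ in $L^2(P)$. The $\psi_t$ are uniformly bounded, so differentiability in quadratic mean yields
$$
\Delta(P_t)-\Delta=\int\psi_t\,d(P_t-P)+O(t^2)=t\,\mathbb E[\Psi_{\boldsymbol\gamma}\mathcal S]+o(t).
$$

*Part (3).* The elements of $\mathcal N$ are differences of influence functions, so $\mathcal N\subset\Lambda^\perp$. It remains to show that every mean-zero $\mathcal S\in L^2(P)$ orthogonal to $\mathcal N$ lies in $\Lambda$. Write $V=T_{Z,X}^{-1}(Y)$.

Tilting the law of $(Z,X)$ produces every bounded mean-zero function of $(Z,X)$ as a score. Replacing $\pi$ by $\pi+tg(Z,X)$, with $g$ bounded, produces the score $g\,b_D(V)/q_D(V)$. Its conditional mean given $(D,Z,X)$ is $g(D-\pi)/\{\pi(1-\pi)\}$. By C1, $\Lambda$ contains these functions for square-integrable $g$ as well. Subtracting such elements of $\Lambda$, we may assume $\mathbb E[\mathcal S\mid D,Z,X]=0$.

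Let $\mathbb H$ be the space of functions $\phi(v,z,x)$ that are absolutely continuous in $v$, vanish at $v=0$ and $v=1$, and have finite norm $\{\mathbb E\int(\phi')^2dv\}^{1/2}$. Multiplication by a bounded function with a bounded $v$-derivative is continuous on $\mathbb H$. Put
$$
\mathbf R(v,Z,X)=\mathbb E[\boldsymbol{\mathcal E}(v)\,\mathcal S\mid Z,X].
$$
Its components lie in $\mathbb H$, and $\mathcal S=R_D'(V)/q_D(V)$. The norms of $\mathcal S$ and $\mathbf R$ are equivalent.

By C2, conditional projection on $(1,\pi,\pi^2)$ given $X$ preserves both boundedness and membership in $\mathbb H$. Orthogonality to $\mathcal N$ therefore implies
$$
(\mathbf q^\perp)^\top\mathbf R/\kappa=Q_0+Q_1\pi+Q_2\pi^2
$$
for some $Q_j(v,X)\in\mathbb H$. Set $\dot{\mathbf A}=Q_0\mathbf b$ and $\dot{\mathbf B}=Q_1\mathbf b-Q_2\mathbf a$. By (S.7), the vector $\mathbf R-\dot{\mathbf A}-\pi\dot{\mathbf B}$ is orthogonal to $\mathbf q^\perp$. Hence
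$$
\mathbf R=\dot{\mathbf A}+\pi\dot{\mathbf B}+\phi\,\mathbf q\qquad\text{for some }\phi\in\mathbb H. \tag{S.8}
$$

Suppose first that $\dot{\mathbf A}$, $\dot{\mathbf B}$ and $\phi$ are finite sums of products of a function in $C_c^\infty(0,1)$ and a bounded function of $x$, or of $(z,x)$ in the case of $\phi$. Define
$$
\mathbf A_t=\mathbf A+t\dot{\mathbf A},\qquad \mathbf B_t=\mathbf B+t\dot{\mathbf B},\qquad T_t^{-1}=(\mathrm{id}+t\phi)\circ T^{-1}.
$$
For small $t$, this is a ruling of a law in $\mathcal M$. Under that law, the joint conditional distribution of $(V,D)$ is given by $(\mathbf A_t+\pi\mathbf B_t)\{v+t\phi(v)\}$. Its density is bounded below and has a bounded derivative in $t$. The path is thus regular, and its score is $R_D'(V)/q_D(V)$ with $\mathbf R$ as in (S.8). Such finite sums are dense in the respective subspaces of $\mathbb H$, so $\mathcal S\in\Lambda$ in general.

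The influence functions form the affine space $\Psi_{\boldsymbol\gamma}+\Lambda^\perp$, and the efficiency bound is the least variance in this space (van der Vaart, 1998, Section 25.3). With three levels, $1,\pi,\pi^2$ span all functions of $Z$ given $X$. Then $\mathcal N=\{0\}$, and (5) has a unique solution. ∎

### S.2.3 Proof of Lemma 2

Let $\epsilon=\max_j\|\tilde{\mathbf G}(\cdot\mid j)-\mathbf G(\cdot\mid j)\|_\infty$. Evaluation at $y=1$ gives $|\tilde\pi_j-\pi_j|\le\epsilon$. Equation (3) holds for both elements with $S_j=T_j$, whatever the order of the $\pi_j$. Subtracting, with $c_1=\pi_3-\pi_2$ and $c_3=\pi_2-\pi_1$,
$$
\Big|\sum_{j=1,3}c_j\big[\mathbf G\{\tilde T_j(v)\mid j\}-\mathbf G\{T_j(v)\mid j\}\big]\Big|\lesssim\epsilon .
$$
Let $\mathbf u(v)=\{\tilde T_j(v)-T_j(v)\}_{j=1,3}$. The sum equals $N\mathbf u+O(|\mathbf u|^2)$, where $N$ has columns $c_j(\mathbf a+\pi_j\mathbf b)/T_j'$. This matrix is bounded, and
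$$
|\det N|=\frac{|c_1c_3(\pi_3-\pi_1)|\,\kappa}{T_1'T_3'}
$$
is bounded below. Therefore $|\mathbf u|\le C_1\epsilon+C_1|\mathbf u|^2$ for a constant $C_1$.

If $\epsilon<1/(4C_1^2)$, this inequality excludes the value $|\mathbf u|=1/(2C_1)$. Since $\mathbf u$ is continuous and $\mathbf u(0)=\mathbf 0$, it stays below that value, and so $|\mathbf u|\le2C_1\epsilon$. Solving (1) at two levels gives the bounds for $\mathbf A$ and $\mathbf B$. For larger $\epsilon$, the claim follows from boundedness. ∎

### S.2.4 Proof of Theorem 4

*Part (1).* Condition on the training data for one fold. By Lemma S.2, the fold average of $\psi(O;\hat\eta)-\psi(O;\eta)$ has mean $o_p(n^{-1/2})$ and variance $o_p(n^{-1})$. Chebyshev's inequality and summation over the folds give the expansion, and the central limit theorem gives the limit. Lemma S.2 and Markov's inequality also give $n^{-1}\sum_i\{\hat\psi_i-\psi(O_i;\eta)\}^2=o_p(1)$, so $\hat{\mathcal V}$ is consistent.

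*Part (2).* Condition D1 holds by construction. Let $\epsilon(x)$ be the supremum error of $\hat{\mathbf G}$ at $x$. The distribution functions of the projected estimator are within $2\epsilon(x)+1/n$ of the truth. With $\bar r=r_G+1/n$, Lemma 2 gives $r_T+r_A+r_B\lesssim\bar r$, and the same bound holds for the error of $\hat\pi$.

Apply the interpolation inequality $\|g'\|_\infty\le C\|g\|_\infty^{1-1/s}\|g\|_{C^s}^{1/s}$ on $[0,1]$, followed by Jensen's inequality. The errors of $\hat T'$, $\hat{\mathbf a}$ and $\hat{\mathbf b}$ are then $O(\bar r^{\,1-1/s})$. On the range allowed by $\mathcal R$, the weight in Theorem 3(1) is a Lipschitz function of these quantities, the $\pi_j$ and the level probabilities. Hence $r_b+r_\gamma\lesssim\bar r^{\,1-1/s}+r_Z$. Conditions D2 and D3 follow, and Theorem 3(3) gives efficiency. ∎
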